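# A CHANGING WORLD CAN BE EASIER TO LEARN: CONTINUAL VERSUS STEPWISE CHANGE IN FAMILIES OF MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A product family of MDPs supports two kinds of lifelong learning: the whole MDP may be replaced at once, or its states may be redrawn one at a time. We ask whether an agent that keeps up with the second kind of change can be turned into one that learns quickly after the first. If only the rewards are uncertain, the two problems are essentially equivalent. If the dynamics are uncertain, continual change can be far easier, and we determine by how much. At horizon $T$, when a visit reveals a state's dynamics and rewards, any regret attainable while states last $n$ episodes on average can be approximately matched in a fixed MDP after $O(n^T)$ episodes. This holds whatever the numbers of states and actions, and the exponent $T$ is optimal. Even with just two equally likely alternatives per state, an agent may track a changing MDP almost perfectly at a cost polynomial in $T$, while every agent needs exponentially many episodes if the MDP is held still.

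## 1 INTRODUCTION

Models of lifelong reinforcement learning (RL) present an agent either with a succession of tasks or with one task that never stops changing. Fraser & Létourneau (2022) studied the first model. They showed how a product structure in a family of MDPs, which lets dynamics and rewards vary independently from state to state, can force regret on an agent that has seen few states. They suggested that this is informative about continual change too. The product structure lets us make the suggestion precise, because it supplies a canonical form of continual change: redraw each state at its own random times. If states last $n$ episodes, then observations much older than that are mostly obsolete. Is the agent therefore no better off, however long it lives, than a newcomer with about $n$ episodes of experience in a fixed MDP?

We show that the answer is yes when the dynamics are known (Theorem 1). In general, the newcomer may need about $n^T$ episodes, where $T$ is the horizon, and this many always suffice (Theorems 2 and 3). The gap can be exponential even for the two-alternative families used by Fraser and Létourneau (Theorem 4). These results treat a visited state as known. If the agent sees only transitions and rewards, the exponent lies between $T$ and $2T$ (Theorem 5).

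Work on non-stationary bandits and RL mostly bounds worst-case regret in terms of the amount of change (Besbes et al., 2014; Gajane et al., 2018), or converts stationary algorithms into non-stationary ones (Wei & Luo, 2021). Our main concern is the opposite conversion, family by family, which to our knowledge has not been studied. Independent redrawing is itself a familiar model, in bandits (Mellor & Shapiro, 2013) and in dynamical percolation (Häggström et al., 1997). Anagnostopoulos et al. (2012) maintain paths in an evolving graph by probing it, and Kashtan et al. (2007) observed in simulations that varying goals can speed up evolution.

Our proofs pass through a learner that may look at any state without travelling there. Such access is known to help exponentially in routing (Angel et al., 2008) and superpolynomially in agnostic RL (Jia et al., 2023), and our mazes use the same distinction as the routing example. What we add is that continual change can supply this access, that it supplies nothing more, and a sharp bound on what it is worth.

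## 2 COMPLEXITY OF CHANGE - COMPARING THE REGRET OF ARBITRARY AGENTS

### 2.1 Setting and notation

The state space $S$ and action space $A$ are finite. We work with layered MDPs: $S=S_1\sqcup\dots\sqcup S_T$, an episode starts from a known distribution $\rho$ on $S_1$, and each action leads to the next layer, or to termination from $S_T$.

The *local structure* $M_s=(\tau_s,R_s)$ consists of the transition probabilities and rewards at $s$, with rewards in $[0,1]$. It belongs to a finite set $\mathcal M_s$. A *family* is a product $\mathcal M=\prod_s\mathcal M_s$ together with a product distribution $\mu=\prod_s\mu_s$, both known to the agent. It has *known dynamics* if all its members have the same transition probabilities.

Agents may be randomized and have unlimited memory and computation. Until Section 2.6, an agent is shown $M_s$ on arriving at $s$, before it acts. After every episode it proposes a policy $\pi:S\to A$. As in the off-policy setting of Fraser & Létourneau (2022), we evaluate this proposal and not the exploration that led to it.

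We repeatedly use *deferred decisions*. Suppose independent coordinates are read one at a time, and the choice of the next depends only on those already read and on independent randomness. Then the unread coordinates keep their product distribution.

### 2.2 Expected return and regret

Let $J(M,\pi)\in[0,1]$ be the expected $T$-step average reward of $\pi$ in $M$. The regret of $\pi$ is $\max_{\pi'}J(M,\pi')-J(M,\pi)$. For two MDPs $M$ and $W$, coupling trajectories gives

$$|J(M,\pi)-J(W,\pi)|\le P(\text{a trajectory of }\pi\text{ in }W\text{ meets some }s\text{ with }M_s\ne W_s).\tag{1}$$

**Definition 1.** Under *stepwise change*, each task is a fresh draw $M\sim\mu$. Let $r(N)$ be the infimum, over agents, of the expected regret after $N$ episodes of a task.

Under *continual change with lifetime* $n$, episode $k$ takes place in an MDP $M^k$. Here $M^1\sim\mu$, and between episodes each local structure is independently redrawn from $\mu_s$ with probability $1/n$. The *regret at age* $k$ is the expected regret in $M^k$ of the policy proposed after episode $k$. Put

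$$c_-(n)=\inf_{\text{agents}}\ \inf_{k\ge1}\ (\text{regret at age }k),\qquad c_+(n)=\inf_{\text{agents}}\ \sup_{k\ge n}\ (\text{regret at age }k).$$

Thus $c_-\le c_+$. A lower bound on $c_-$ applies at every age, and an upper bound on $c_+$ is attained from age $n$ onwards.

**Remark 1.** In both regimes the current MDP has distribution $\mu$, so the expected optimal return is the same. To compare regrets it suffices to compare expected returns.

### 2.3 Inspectors

An *inspector* for a fixed MDP $M$ adaptively asks for the local structures of distinct states, anywhere in $S$, and then outputs a policy. Our first observation is that an inspector can imitate an arbitrarily old agent by inventing a past that ends at $M$.

**Lemma 1.** *For every agent under continual change with lifetime $n$, and every age $k$, there is an inspector for $M\sim\mu$ whose expected regret equals the agent's regret at age $k$. The number $Z_t$ of its inspections in layer $t$ satisfies $\mathbb EZ_t\le n$ and $\mathbb E2^{Z_t}\le e^n$.*

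*Proof.* Identify $M$ with $M^k$. Let $L_s$ be the least $j$ such that $s$ is not redrawn between episodes $j$ and $k$, so that

$$P(L_s\le j)=a_j:=(1-1/n)^{k-j}.$$

Define $X_s^j=M_s^j$ for $j<L_s$, and $X_s^j=*$ for $j\ge L_s$. The sequences $X_s$ are independent of one another and of $M$. For $i<j$, the redraws after episode $i$ are independent of $M_s^1,\dots,M_s^i$. Therefore, when $X_s^i\ne*$,

$$P(X_s^j=*\mid X_s^1,\dots,X_s^i)=\frac{a_j-a_i}{1-a_i}\le a_j.\tag{2}$$

The inspector draws independent uniform variables $U_{j,t}\in[0,1]$ and simulates the agent's $k$ episodes. Suppose the simulated agent arrives at $s\in S_t$ in episode $j$. If $s$ has already been inspected, its local structure is $M_s$. Otherwise the inspector samples $X_s^j$ conditionally on the entries of $X_s$ sampled earlier. It does so in such a way that $*$ occurs exactly when $U_{j,t}$ is at most the conditional probability of $*$. If $*$ occurs, it inspects $s$.

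This reproduces the joint distribution of $M^k$ and the agent's proposal. By (2), $Z_t\le\sum_j\mathbf 1\{U_{j,t}\le a_j\}$. These indicators are independent and their means sum to at most $n$, which gives both bounds. □

**Remark 2.** A lower bound that only counts the states seen therefore carries over to continual change. Suppose that seeing $l$ states on average forces expected regret $c(1-l/d)$, which is the form of the bound in Fraser & Létourneau (2022). Then $c_-(n)\ge c(1-nT/d)$. Lower bounds that rest on the difficulty of *reaching* states need not carry over.

The second observation is that inspections cannot make a state much easier to reach. Fix a product distribution $\nu$ on $\mathcal M$, a set $F\subset S$, and a target $z\in S_u\setminus F$. On $S_u$ let $h$ be the indicator of $z$. For $s$ in earlier layers and $x=(\tau_s,R_s)\in\mathcal M_s$, define recursively

$$\phi_s(x)=\mathbf 1\{s\notin F\}\max_a\sum_{s'}\tau_s(s'\mid a)h(s'),\qquad h(s)=\mathbb E_{x\sim\nu_s}\phi_s(x).$$

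Put $H=\sum_s\rho(s)h(s)$. By backward induction, an agent that acts greedily for $h$ reaches $z$ in one episode with probability at least $H$.

**Lemma 2.** *Let $M\sim\nu$, and let an inspector make at most $q$ inspections in each layer. A trajectory of its output reaches $z$ without first meeting $F$ with probability at most $(q+1)^{\max(u-2,0)}H$.*

*Proof.* For $s\in S_t$, let $d(s)$ be the probability, given $M$ and the output, that the trajectory reaches $s$ without first meeting $F$. It depends only on the output and on the layers of $M$ before $t$. Let $g_t$ be the supremum of $\mathbb E\sum_{s\in S_t}d(s)h(s)$ over all randomized inspectors with the given budget. We must bound $g_u$.

For $t<u$ and any such inspector,

$$\mathbb E\sum_{s'\in S_{t+1}}d(s')h(s')\le\mathbb E\sum_{s\in S_t}d(s)\phi_s(M_s).\tag{3}$$

Since $d=\rho$ on $S_1$, we have $g_1=H$ and $g_2\le H$. It remains to show $g_{t+1}\le(q+1)g_t$.

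Given the inspector's observations and the earlier layers, an uninspected $s\in S_t$ still has distribution $\nu_s$. The uninspected states thus contribute at most $g_t$ to the right side of (3).

Now let $y$ be the $i$-th inspected state of layer $t$, if there is one. Replacing the answer $M_y$ by a private sample $x\sim\nu_y$ does not change the joint distribution of $y$, the answer and $d(y)$, because $d(y)$ does not involve the true local structure at $y$. Consider instead the inspector that draws this one answer privately from the distribution $\nu_y(x)\phi_y(x)/h(y)$, or arbitrarily if $h(y)=0$. Writing $\mathbb E'$ for expectation under this new inspector,

$$\mathbb E[d(y)\phi_y(M_y)]=\mathbb E'[d(y)h(y)]\le g_t.$$

Summing over $i\le q$ completes the proof. □

### 2.4 Regret bounds

We first show that continual change is never much harder than stepwise change at a fixed horizon, and that with known dynamics it is never much easier. The first part uses the standard device of restarting a learner.

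**Theorem 1.** *Let $\epsilon\in(0,1)$.*

1. *For every family and $n\ge N\ge1$, we have $c_+(n)\le r(N)+2^{T+1}N/n$. With known dynamics, $c_+(n)\le r(N)+2N/n$.*
2. *With known dynamics, $r(N)\le c_-(n)+\epsilon$ whenever $N\ge2n(2+\ln T)+\log_2(1/\epsilon)$.*

*Proof.* For 1, run an $N$-episode stepwise agent afresh in each block of $N$ episodes, and propose the output of the last completed block. The run takes place in a virtual MDP $W$, whose entry $W_s$ is recorded at the first virtual visit to $s$.

A virtual episode follows the real one, recording the true local structures of new states, until it meets a state whose recorded and current dynamics differ. The rest of that episode is simulated in $W$, with new entries drawn privately from $\mu$. At age $k$, put $W_s=M_s^k$ at states not recorded in the last completed block.

Conditionally on all redraw times, deferred decisions show that this is a correctly distributed stepwise run in $W\sim\mu$. In particular, $W$ and the virtual run are independent of the redraw times. Each state is redrawn between the start of the block and age $k$ with probability at most $2N/n$.

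With known dynamics the virtual episode always follows the real one, so $W_s=M_s^k$ unless $s$ is redrawn. Each step has weight $1/T$ in the return, so the expected loss is at most $2N/n$.

In general, for a recorded $s$, let $D(s)$ consist of $s$ and the sets $D(s')$ of all states preceding it in the episode where it was recorded. By induction on $t$, for $s\in S_t$ we have $|D(s)|\le2^{t-1}$, and $W_s=M_s^k$ if no member of $D(s)$ is redrawn. A union bound along a trajectory, together with (1), bounds the loss by $2^T\cdot2N/n$.

For 2, carry out the simulation of Lemma 1, but play episode $j$ in the real MDP whenever $\min_tU_{j,t}\le a_j$. Since the dynamics are known, the real trajectory can serve as the simulated one. Every inspection then concerns a state the agent is actually visiting, and it ignores the other local structures it is shown.

The number $Z$ of real episodes is a sum of independent indicators, with mean at most

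$$\sum_{i\ge0}\min\{1,T(1-1/n)^i\}\le n(2+\ln T).$$

Hence $P(Z>N)\le2^{-N}e^{n(2+\ln T)}\le\epsilon$. Stopping after $N$ real episodes costs at most $\epsilon$. □

**Example 1.** Take $T=1$ and $d$ equally likely states. At each, one of two actions, chosen by a fair coin, pays $\alpha$, and the other pays $0$. The best proposal repeats what was last seen. Summing over the time since the last visit gives

$$r(N)=\frac\alpha2\Big(1-\frac1d\Big)^N,\qquad c_-(n)=\frac\alpha2\cdot\frac{d-1}{n+d-1}.$$

Both quantities fall on the scale $d$, as Theorem 1 predicts.

With uncertain dynamics, the invented past may lead to states that the agent cannot find in the real MDP. The next theorem bounds the cost of this obstacle.

**Theorem 2.** *For every family with $T\ge2$ and every $\epsilon\in(0,1)$, we have $r(N)\le c_-(n)+\epsilon$ whenever*

$$N\ge\frac{3T^2}{\epsilon}\Big(2n+\log_2\frac{8T}{\epsilon}\Big)^T.$$

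*Proof.* Suppose an agent has regret $c$ at some age. Stop the inspector of Lemma 1 if it would exceed $q=\lceil2n+\log_2(2T/\epsilon)\rceil$ inspections in some layer. This has probability at most $Te^n2^{-q}\le\epsilon/2$. Fixing its randomness suitably gives a deterministic inspector $I$ with at most $q$ inspections per layer and expected regret at most $c+\epsilon/2$. Put

$$K=\lceil2Tq(q+1)^{T-2}/\epsilon\rceil.$$

Our stepwise agent runs $I$ on a virtual MDP $W$, filled in gradually, and keeps a set $F$ of states whose entries it has invented. Whenever it visits a state with no entry, it records $W_s=M_s$.

When $I$ requests a state $z$ with no entry, the agent spends up to $K$ episodes trying to reach $z$. Before each, let $\nu$ be the product distribution that fixes the existing entries and equals $\mu_s$ elsewhere. The agent acts greedily for the function $h$ defined by $\nu$, $F$ and $z$. If all $K$ attempts fail, it draws $W_z\sim\mu_z$ privately and adds $z$ to $F$. In every case $I$ is given the answer $W_z$.

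At the end the agent proposes the output $\pi$ of $I$, and we set $W_s=M_s$ at the remaining states. The agent has used at most $TqK\le3T^2(q+1)^T/\epsilon\le N$ episodes.

Every new entry, real or invented, has distribution $\mu_s$ given the past. Thus $W\sim\mu$, and conditionally on the history before any attempt, $W\sim\nu$. Outside $F$, the conditional distribution of $M$ is also $\nu$. The attempt therefore succeeds with conditional probability at least the current value of $H$.

Draw a fresh trajectory $\gamma$ of $\pi$ in $W$. Let $z_i$ be the $i$-th request, and let $F_i$ be the set $F$ when that request is made. Let $E_i$ be the event that $z_i$ is invented and that $\gamma$ reaches it without first meeting $F_i$. If $\gamma$ meets an invented state at all, then some $E_i$ occurs.

For $l\le K$, let $B_l$ be the event that an $l$-th attempt is made for $z_i$. Then $E_i\subset B_l$. Condition on the history before this attempt. The target $z_i$ and the set $F_i$ are then fixed, and $\pi$ is the output of $I$ on $W\sim\nu$. Lemma 2 gives

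$$P(E_i)\le(q+1)^{T-2}\,\mathbb E[\mathbf 1_{B_l}H]\le(q+1)^{T-2}P(\text{attempt }l\text{ is made and succeeds}).$$

The events on the right are disjoint as $l$ varies, so $P(E_i)\le(q+1)^{T-2}/K$. There are at most $Tq$ requests. By (1), it follows that $\mathbb EJ(M,\pi)\ge\mathbb EJ(W,\pi)-\epsilon/2$. Since $M$ and $W$ both have distribution $\mu$, the expected regret in $M$ is at most $c+\epsilon$. □

### 2.5 Families in which change helps

Both constructions have two parts. A *maze* is a tree in which movement is towards the root and only some vertices are passable. It is easy to solve from the root and hard to solve from the leaves. A *gate*, when open, offers a shortcut to every state of the maze. Under stepwise change a closed gate stays closed. Under continual change, an agent facing a closed gate may remember what it saw a little earlier.

Layers are padded with known deterministic corridors. A *dead end* is a corridor with no reward, and all unspecified actions lead to one.

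**Theorem 3.** *For every $T\ge3$ and all sufficiently large $n$, there is a family with*

$$r(N)\ge c_+(n)+\frac1{100T^2}\qquad\text{for all }N\le\frac{n^T}{(\ln n)^{4T+13}}.$$

*In particular, the exponent $T$ in Theorem 2 cannot be lowered.*

*Proof.* Put $\ell=\lceil\ln^2n\rceil$ and $m=\lfloor n/\ell^2\rfloor$. Limits are taken as $n\to\infty$ with $T$ fixed. Only the last step is rewarded. We call its expected reward the *payoff*, which is $T$ times the return.

*The family.* Layer $T$ contains the non-root nodes of an $\ell$-ary *reward tree* of depth $m$. Each node pays $0$ or $1$ according to its own fair coin, which is its local structure. A *branch* is the set of $m$ such nodes on a path from the root to a leaf.

For each branch $b$ there is a separate maze, a tree of arity $m\ell$ and depth $T-2$. Its vertices at depth $i\ge1$ are states of layer $T-i$. Each is passable with probability $1/m$, and otherwise leads to a dead end. A passable vertex at depth at least $2$ leads to its parent. A passable vertex at depth $1$ is an *exit*. Its local structure is given by a list of $\ell$ independent uniform nodes of $b$, and it leads to a uniformly chosen entry of that list.

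There is one initial state. It has an action leading to each maze leaf, and a safe action with payoff $1/2$. It also has a shortcut action for each maze state and each reward node. Its local structure is *open* or *closed*, with equal probability. The shortcuts reach their destinations when it is open, and lead to dead ends when it is closed.

*Stepwise change.* We show that with a closed gate the payoff is at most $1/2+o(1)$. The overall payoff is then at most $3/4+o(1)$.

Let the agent run its proposal for one extra episode. Each newly visited maze state is passable with conditional probability $1/m$. The number of distinct maze states visited in a layer after the second is at most the number of passable ones visited in the preceding layer. Hence the expected number of exits found is at most

$$(N+1)m^{-(T-2)}\le m^2/\ell^6.$$

With probability $1-o(1)$, at most $m^2/\ell^5$ exits are found. We consider only the first $\lfloor m^2/\ell^5\rfloor$.

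When an exit is found, show the agent the coins on its list, one at a time, and call each of these a *probe*. The agent can see no other coins. There are $Q\le m^2/\ell^4$ probes, and their depths form an initial part of a sequence of independent uniform elements of $\{1,\dots,m\}$. For $L=\lceil3m/\ell^2\rceil$, a union bound over subsequences shows that the probability of a strictly increasing subsequence of length $L$ is at most

$$\frac{(m^2/\ell^4)^L}{(L!)^2}\le(e^2/9)^L=o(1).\tag{4}$$

The *excess* of a set of nodes is the sum of their coins minus half their number. When a node $v$ is first probed, define its *segment* to be the path ending at $v$ and starting just below its deepest previously probed ancestor, or just below the root if there is none. When an exit is found, define its *tail* to be the part of its branch below all previously probed nodes of that branch.

At the moment a segment or tail is defined, none of its coins has been seen. By Hoeffding's inequality, if it has $j$ nodes, its excess is greater than $\sqrt{j\ell}$ with conditional probability at most $e^{-2\ell}$. With probability $1-o(1)$, this happens for no segment or tail.

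The path from the root to any probed node splits into segments whose endpoints increase both in depth and in time of first probing. By (4), with probability $1-o(1)$ every such path has at most $3m/\ell^2$ segments. The Cauchy–Schwarz inequality now shows that the branch of every exit found has excess at most

$$\sqrt{(3m/\ell^2)\,m\ell}+\sqrt{m\ell}=o(m).$$

Finally, the depths on a new list are independent of the past and of all coins. The list's average exceeds that of its branch by more than $\ell^{-1/8}$ with probability at most $\exp(-2\ell^{3/4})=o(m^{-2})$. So with probability $1-o(1)$, every exit found has payoff at most $1/2+o(1)$. Movement up to an exit is deterministic, so any exit used by the proposal is found by the end of the extra episode. This proves the claim.

*Continual change.* The agent works in rounds of $B=(T-1)m\ell=o(n)$ episodes, trying a shortcut in every episode. In each round it starts afresh and descends the reward tree, examining all $\ell$ children of the current node and choosing one that pays $1$. This selects a branch. It then descends that branch's maze from the root, examining all $m\ell$ children and choosing a passable one. The result is a route from a maze leaf to an exit.

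Call a round *open* if the gate is open throughout it, and put $w=\lfloor n/(4T)\rfloor$. If the last completed open round began within the last $w$ episodes, the agent proposes its route, or any policy if the search failed. Otherwise it proposes the safe action.

Condition on the history of the gate, which is independent of all other states. A round examines each state at most once, so the search in an open round fails with probability at most $m2^{-\ell}+Te^{-\ell}=o(1)$. A successful route pays $1$ unless one of its $T-2$ maze states, or the reward node it reaches, has been redrawn since examination. A route from a round begun $j$ episodes ago thus has payoff at least

$$1-(T-1)j/n-o(1).$$

For $j\le w$ and large $n$, this is at least $3/4$.

Fix an age $k\ge n$. With probability $1/2-o(1)$ the gate has been open for the last $2B$ episodes, and the payoff is $1-o(1)$. With probability

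$$\tfrac14\big(1-e^{-1/(4T)}\big)-o(1)\ge\frac1{20T},$$

the gate is closed now but was open during the first $2B$ of the last $w$ episodes. The payoff is then at least $3/4$. In all other cases it is at least $1/2$.

The overall payoff is therefore at least $3/4+1/(80T)-o(1)$, uniformly in $k\ge n$. Dividing by $T$ and using Remark 1 gives the theorem. □

**Remark 3.** The mazes account for a factor of about $n^{T-2}$. The remaining $n^2$ comes from the reward tree, a search problem of the kind studied by Karp & Pearl (1983). Its choices must be made in order of depth, but behind a closed gate the information arrives in random order. Estimate (4) is the classical first-moment bound for increasing subsequences.

The gap in regret in Theorem 3 is small. By giving up a constant factor in the depth of the maze, we can make it almost as large as possible, using only fair coins. We use a gate that opens and closes much faster than any single state changes. That noise-sensitive events behave this way under independent redrawing goes back to Benjamini et al. (1999).

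**Theorem 4.** *For every $\epsilon\in(0,1)$ there is $\beta>0$ such that the following holds for all sufficiently large $T$. There is a family of deterministic MDPs, with $|\mathcal M_s|\le2$ at every state and $\mu$ uniform, for which*

$$c_+(T^4)\le\epsilon,\qquad r(N)\ge1-\epsilon\quad\text{for all }N\le2^{\beta T}.$$

*Proof.* Choose positive integers $b,C$ with $\eta:=2^{-b}\le\epsilon/10$ and $e^{-C\eta^3/8}\le\eta^3$. Put

$$d=\lfloor\eta T/(C+2)\rfloor,\qquad g=Cd+b,\qquad n=T^4.$$

The maze is a $d$-ary tree of depth $d$, with leaves in layer $g+3$. Each non-root vertex leads to its parent or to a dead end, according to a fair coin. From the root onwards every step pays $1$, and there are no other rewards. For large $T$, reaching the root gives return at least $1-\eta$.

The single initial state has an action leading to each maze leaf, and one leading to the gate. The gate is a binary tree of depth $g$, rooted in layer $2$. Each internal vertex points to its left or right child according to a fair coin, and the agent must follow the pointers. A leaf reached by $b$ final left turns offers shortcuts to all maze states, and the other leaves are dead ends. The gate is *open* if the pointers lead to a leaf of the first kind. This has probability $\eta$.

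Under stepwise change with a closed gate, counting distinct visited states as in Theorem 3 shows that the proposal reaches the root of the maze with probability at most $(N+1)2^{-d}$. For $N\le2^{d/2}$ and large $T$, the overall expected return is at most $2\eta$.

Under continual change, the agent works in rounds of $B=d^2$ episodes, searching the maze from its root through the gate. It proposes the route from the last completed round during which the gate stayed open.

Fix an age $k\ge n$. Let $\Delta$ be the largest multiple of $B$ not exceeding $\eta^3n/d$. For large $T$ we have $\Delta\ge\eta^3n/(2d)\ge2B$. Consider $L=\eta^{-2}$ rounds, spaced $\Delta$ episodes apart and ending with the last completed one. All began within the last $\eta n/d$ episodes.

At the starts of any two of these rounds, a given pointer agrees with probability at most

$$\tfrac12(1+e^{-\Delta/n})\le e^{-\Delta/(4n)}\le e^{-\eta^3/(8d)}.$$

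The two gate paths therefore share their first $Cd$ moves with probability at most $\eta^3$. If they separate within those moves, their last $b$ moves are independent. The two indicators of an open gate thus have covariance at most $\eta^3$. By Chebyshev's inequality, the gate is closed at all $L$ starts with probability at most

$$\frac1{L\eta}+\frac{\eta^3}{\eta^2}=2\eta.$$

The probability that the gate path changes during one of these rounds is at most $LgB/n=o(1)$.

Hence, with probability at least $1-2\eta-o(1)$, the proposal comes from an open round begun within the last $\eta n/d$ episodes. Given the history of the gate, that search failed with probability at most $d2^{-d}$. One of the $d$ states on its route has since been redrawn with probability at most $\eta$. So the expected return is at least $1-5\eta$ for large $T$.

This gives $c_+(T^4)\le5\eta$. It also shows that the expected optimal return is at least $1-5\eta$, so $r(N)\ge1-7\eta$ for $N\le2^{d/2}$. □

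### 2.6 Ordinary feedback

Now suppose the agent sees only the states it visits and the rewards it receives. Write $r^\circ$ and $c_\pm^\circ$ for the quantities of Definition 1 in this model.

**Theorem 5.** *Theorems 3 and 4 hold for $r^\circ$ and $c_+^\circ$. Moreover, for every family and $\epsilon\in(0,1)$, we have $r^\circ(N)\le c_-^\circ(n)+\epsilon$ whenever $N\ge(28n^2T^2/\epsilon^3)^T$.*

*Proof.* Less feedback cannot help a stepwise agent, and the continual agents of Section 2.5 use only observed transitions and rewards. This proves the first statement.

For the second, suppose an agent has regret $c$ at some age. Modify the simulation of Lemma 1 so that, at each visit marked $*$, it requests one sample of the outcome of the chosen action in $M$. A visit in episode $j$ is so marked with probability $a_j$, because the state visited is independent of later redraws. At most $nT$ samples are therefore requested on average.

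Stopping at $q=\lceil2nT/\epsilon\rceil$ requests and fixing the private randomness gives a deterministic sampling algorithm $I$ with expected regret at most $c+\epsilon/2$. Put $K=\lceil2q/\epsilon\rceil$.

A transcript $\sigma$ of requests and answers determines a product posterior $\prod_s\mu_s^\sigma$. To *imagine* an answer is to draw it from the corresponding predictive distribution. For $0\le v\le T$ we define a procedure $P_v(\sigma,F)$, which continues $I$ from $\sigma$ and returns its output. It handles a request $(z,a)$ with $z\in S_t$ as follows, where $\sigma$ and $F$ have their current values.

- If $t>v$ or $z\in F$, it imagines the answer.
- Otherwise it makes $K$ independent calls to $P_{t-1}(\sigma,F)$, discarding their changes to $\sigma$ and $F$. It runs each resulting policy for one real episode, playing $a$ if $z$ is reached. The first outcome obtained at $z$ is the answer. If there is none, it adds $z$ to $F$ and imagines the answer.

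Our agent runs $P_T(\varnothing,\varnothing)$. By induction on $v$, the procedure $P_v$ uses fewer than $(1+qK)^v$ episodes, and $1+qK\le28n^2T^2/\epsilon^3$.

Let $G_v$ be the process that records the first $v$ layers of $M$, the top-level transcript, and the part of the top-level set $F$ in those layers. We claim that $G_v$ has the same distribution as in a run of $P_v(\varnothing,\varnothing)$. This is trivial for $v=T$, so assume it for some $v\ge1$.

In $P_v$, both the decision to add a state of $S_v$ to $F$ and the handling of requests in earlier layers depend on $M$ only through layers before $v$. Layer $v$ enters only through real answers in the transcript. Bayes' rule therefore gives the following.

(†) Given the histories of $G_{v-1}$ and $F\cap S_v$, the local structures on $S_v\setminus F$ are independent with distributions $\mu_s^\sigma$.

Every answer in layer $v$ thus has the predictive distribution, whether real or imagined. So $G_{v-1}$ evolves as in $P_{v-1}$, even conditionally on the past of $F\cap S_v$. This proves the claim by downward induction.

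Consider a top-level request for $z\in S_v\setminus F$. Given the history of $G_{v-1}$, let $p$ be the probability that a trajectory of the output of $P_{v-1}(\sigma,F)$ reaches $z$ in $M$. Then $z$ is added to $F$ with probability $(1-p)^K$. Given that it is added, a trajectory of the final proposal $\pi$ reaches $z$ with probability $p$, by the preceding paragraph. Since $p(1-p)^K\le1/K$, the final set $F$ satisfies

$$\sum_{v=1}^TP(\text{a trajectory of }\pi\text{ in }M\text{ meets }F\cap S_v)\le q/K\le\epsilon/2.\tag{5}$$

Let $W^v$ agree with $M$ on the first $v$ layers and be drawn from the final posterior on the others. By (†), $W^v$ and $W^{v-1}$ can be coupled, jointly with $\pi$, so that they differ only on $F\cap S_v$. By (1) and (5),

$$\mathbb EJ(M,\pi)=\mathbb EJ(W^T,\pi)\ge\mathbb EJ(W^0,\pi)-\epsilon/2.$$

By the claim for $v=0$, $\mathbb EJ(W^0,\pi)$ is the expected return of $I$. The expected regret of $\pi$ is therefore at most $c+\epsilon$. □

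## 3 CONCLUSION

We have compared stepwise and continual change on the same product family of MDPs. In both regimes an agent has only a limited amount of current information. Under continual change, however, it may have gathered that information in places it can no longer reach. This makes little difference when the dynamics are known, and otherwise it can be worth raising the amount of experience to the power $T$. Lower bounds that count the states seen therefore transfer to continual change, while lower bounds that rest on hard exploration can fail by an exponential factor.

Our results concern layered MDPs and a known product distribution, and our examples use large action spaces. Under ordinary feedback we have located the exponent only between $T$ and $2T$. It also remains to treat MDPs with cycles, where an agent might reach a vantage point once by luck and then use it to keep the way back in repair.
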